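# How Flatness Replaces Dimension in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic convex optimization can be solved with a number of samples that is independent of the dimension. Uniform convergence and empirical risk minimization (ERM), however, can need a number that grows linearly with it. Feldman (2016) asked for a broad class of convex losses, beyond generalized linear models, on which this does not happen. We (i) identify such a class through the response of a loss to Gaussian perturbations, and (ii) determine its rates up to absolute constants.

If the gradients of each loss lie in a set of Gaussian width $\omega$, which may depend on the example, then uniform convergence holds at rate $\omega/\sqrt n$. The bound has no logarithmic factor, and it is false without convexity. It gives the rate $\sqrt{\log N/n}$ for convex losses of $N$ linear scores, and $\sqrt{k\log k/n}$ for $k$-means. For Lipschitz convex losses with Hessian trace at most $\tau$, the optimal rate is $\sqrt{(1+\tau)/n}$ for uniform convergence and $\tau/n+1/\sqrt n$ for the worst ERM, in every dimension.

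## 1 Introduction

In stochastic convex optimization (SCO), a learner sees $n$ independent convex losses and tries to minimize their expectation. For Lipschitz losses on the Euclidean unit ball of $\mathbb R^d$, stochastic gradient descent reaches excess risk $\epsilon$ with $O(1/\epsilon^2)$ samples, whatever the value of $d$. Uniform convergence of the empirical risk does not explain this (Shalev-Shwartz et al., 2009). It can need $\Omega(d/\epsilon^2)$ samples, and an ERM can need $\Omega(d/\epsilon)$ (Feldman, 2016).

Generalized linear models avoid these lower bounds (Kakade et al., 2008). Feldman (2016) asked whether a more general class, containing most convex problems of practical interest, also has dimension-independent uniform convergence. This paper

- *(i)* defines such a class by the sensitivity of a loss to random perturbations, and
- *(ii)* proves matching upper and lower bounds for it.

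### 1.1 Why Dimension-Free Uniform Convergence?

A uniform bound covers every way of choosing a model, including methods whose stability is unknown. Three lines of work give such bounds.

- *Bounds that use the dimension.* Carmon et al. (2024) show that every ERM succeeds with $O(\frac d\epsilon\log\frac1\epsilon+\frac1{\epsilon^2})$ samples. Zhang et al. (2017) give related bounds for smooth losses. These results say nothing when $d>n$.

- *Contraction and covering.* For a loss that depends on $N$ linear scores, vector contraction gives $\sqrt{N/n}$ (Maurer, 2016). For losses that are Lipschitz in $\ell_\infty$, covering arguments give $\mathrm{polylog}(Nn)/\sqrt n$ (Lei et al., 2019). Neither method uses convexity. We show that a method that ignores convexity cannot reach the optimal rate.

- *Flatness.* PAC-Bayes bounds relate generalization to the loss under Gaussian perturbations, and hence to the trace of the Hessian (Dziugaite and Roy, 2017; Zhang et al., 2024). With trace $\tau$ and perturbation radius $\rho$, the basic argument trades a bias $\tau\rho^2$ against an error $1/(\rho\sqrt n)$, which gives $(\tau/n)^{1/3}$. On the negative side, flat empirical minima can fail to generalize in SCO (Schliserman et al., 2025).

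### 1.2 Overview of the Main Results

Section 2 introduces two measures of sensitivity. The *gradient width* $\omega$ is a first-order measure and allows nonsmooth losses. The *Hessian trace* $\tau$ is a second-order measure, and it controls $\omega$.

- In Section 3, we prove a contraction inequality for convex functions (Theorem 1). It gives uniform convergence at rate $\omega/\sqrt n$. The class of losses with small width contains generalized linear, multiclass, structured, spectral and flat losses, so this answers Feldman's question affirmatively.

- In Section 4, we show that every ERM of a flat loss has the smaller excess risk $O(\tau/n+1/\sqrt n)$ (Theorem 2). For these losses, the trace replaces the dimension in the bound of Carmon et al. (2024), and the logarithm disappears.

- In Section 5, we show that all these rates are optimal (Theorem 3).

| Losses | Quantity | Available before | This paper |
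|---|---|---|---|
| Gradient width $\omega$ | uniform gap, ERM | $\omega\log n/\sqrt n$, by covering | $\Theta(\omega/\sqrt n)$ |
| $N$ linear scores | uniform gap | $\min\{\sqrt N,\mathrm{polylog}(Nn)\}/\sqrt n$ | $\Theta(\sqrt{\log N/n})$ |
| Hessian trace $\tau$ | uniform gap | $\sqrt{d/n}$, or the PAC-Bayes trade-off | $\Theta(\sqrt{(1+\tau)/n})$ |
| Hessian trace $\tau$ | ERM | $d\log n/n+1/\sqrt n$ | $\Theta(\tau/n+1/\sqrt n)$ |

*Table 1: Worst-case rates for 1-Lipschitz convex losses on the unit ball, in the range where the rate is at most one.*

## 2 Formulating Insensitive Losses

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $g\sim\mathcal N(0,I_d)$. The letters $c,C$ denote positive absolute constants.

**Setting 1.** The hypothesis set $\mathcal W\subseteq\mathbb B$ is nonempty and compact. Each loss $f(\cdot,z):\mathbb R^d\to\mathbb R$ is convex, and $f(w,z)$ is integrable in $z$. Given i.i.d. examples $z_1,\dots,z_n$, put
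$$F(w)=\mathbb E f(w,z),\qquad \widehat F(w)=\frac1n\sum_{i=1}^n f(w,z_i).$$
We study the uniform gap and the excess risk of the worst ERM:
$$\mathsf{Gap}_n=\mathbb E\max_{w\in\mathcal W}\,(F-\widehat F)(w),\qquad \mathsf{Exc}_n=\mathbb E\max_{\widehat w\in\arg\min_{\mathcal W}\widehat F}F(\widehat w)-\min_{\mathcal W}F.$$

We always have $\mathsf{Exc}_n\le\mathsf{Gap}_n$. Indeed, if $w^\star$ minimizes $F$, then $F(\widehat w)-F(w^\star)\le(F-\widehat F)(\widehat w)+(\widehat F-F)(w^\star)$, and the last term has mean zero.

### 2.1 A First-Order Measure

**Definition 1 (Gradient width).** A *gradient set* of a convex function is a bounded set $K$ that contains at least one subgradient at every point of $\mathcal W$. Its *width* is
$$\boxed{\ \omega(K)=\mathbb E\sup_{v\in K}|\langle v,g\rangle|\ }$$

The width measures the largest first-order effect of a Gaussian perturbation. Each example $z$ may have its own gradient set $K_z$, and the union of these sets may fill the whole ball.

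**Example 1.** In each of the following cases, the features and the function $\phi$ may depend on $z$.

- *Generalized linear losses.* If $f(w)=\phi(\langle x,w\rangle)$, with $\|x\|\le1$ and $\phi$ convex and 1-Lipschitz, then $\omega\le1$.

- *Losses of $N$ scores.* Let $f(w)=\phi(\langle x_1,w\rangle,\dots,\langle x_N,w\rangle)$, with $\|x_k\|\le1$ and $\phi$ convex and 1-Lipschitz in $\ell_\infty$. Then $\mathrm{conv}\{\pm x_k\}$ is a gradient set, so $\omega\le\sqrt{2\log(2N)}$. Up to a factor of two, this covers multiclass and structured hinge losses, cross-entropy, and softmax contrastive losses with linear scores.

- *Spectral losses.* Let $f(w)=\phi(\sum_kw_kA_k)$, with symmetric $m\times m$ matrices satisfying $\|\sum_kA_k^2\|\le1$, and $\phi$ convex and 1-Lipschitz in operator norm. Then $\omega\le\mathbb E\|\sum_kg_kA_k\|\le\sqrt{2\log(2m)}$ (Tropp, 2015).

- *Arbitrary 1-Lipschitz convex losses.* Here $\omega\le\sqrt d$.

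### 2.2 A Second-Order Measure

**Definition 2 (Flat loss).** A function $f:\mathbb R^d\to\mathbb R$ is *$\tau$-flat* if it is convex, 1-Lipschitz and twice continuously differentiable, and $\operatorname{tr}\nabla^2f(w)\le\tau$ for all $w\in\mathbb R^d$.

For example, $\log\sum_ke^{\langle x_k,w\rangle}$ with $\|x_k\|\le1$ is 1-flat, however many terms the sum has.

**Lemma 1.** *If $f$ is $\tau$-flat, then for all $m\in\mathbb R^d$ and $\rho>0$,*
$$\mathbb Ef(m+\rho g)-f(m)\le\tau\rho^2/2.\tag{1}$$
*Moreover, $\{\nabla f(w):w\in\mathbb B\}$ has width at most $1+4\sqrt\tau$.*

Inequality (1) is the classical link between random perturbations and the Hessian trace. See Ahn et al. (2024) for its local form in the study of flat minima.

**Remark 1 (Is flatness inside the ball enough?).** It is not. Fix a function $\psi$ that vanishes on $(-\infty,\frac12]$ and whose second derivative is continuous, $[0,1]$-valued, supported in $[\frac12,1]$, and not identically zero. Then $0\le\psi'\le\frac12$ and $\psi(1)>0$. For uniform $z\in\{\pm1\}^d$, let $f(w,z)=\sum_{k:z_k=1}\psi(w_k)$.

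At most three terms are active at any point of $\mathbb B$. On $\mathbb B$, this loss is therefore 1-Lipschitz and has Hessian trace at most 3. Yet if $d\ge2^n$, then with constant probability some basis vector has empirical risk zero and excess risk $\psi(1)/2$.

## 3 Small Gradient Width Implies Uniform Convergence

### 3.1 Main Result

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs.

**Theorem 1.** *Let $\mathcal W\subseteq\mathbb B$ be compact, and let $f_1,\dots,f_n$ be convex functions with gradient sets $K_1,\dots,K_n$. Then*
$$\mathbb E\max_{w\in\mathcal W}\sum_{i=1}^n\sigma_if_i(w)\le C\Big(\sum_{i=1}^n\omega(K_i)^2\Big)^{1/2}.\tag{2}$$
*Consequently, in Setting 1,*
$$\mathsf{Exc}_n\le\mathsf{Gap}_n\le C\sqrt{\frac{\mathbb E\,\omega(K_z)^2}{n}},$$
*and the same bound holds for $\mathbb E\max_{\mathcal W}(\widehat F-F)$.*

The set $\mathcal W$ need not be convex, so the theorem also applies to some nonconvex problems.

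**Corollary 1.** *The following hold in every dimension.*

*(a) For $\tau$-flat losses, $\mathsf{Gap}_n\le C\sqrt{(1+\tau)/n}$.*

*(b) For losses of $N$ scores, $\mathsf{Gap}_n\le C\sqrt{\log(2N)/n}$.*

*(c) For $k$-means with data and centers in $\mathbb B$, the uniform gap and the excess risk of ERM are at most $C\sqrt{k\log(2k)/n}$.*

Part (c) improves the rate $k/\sqrt n$ of Biau et al. (2008). It also removes the factors logarithmic in $n$ from the bounds of Foster and Rakhlin (2019) and Appert and Catoni (2021).

**Why should convexity matter?** Contraction inequalities usually need only a Lipschitz condition. Such a condition does give (2) with an extra factor $\log n$, by the dual Sudakov inequality and Dudley's integral. But some logarithmic loss is unavoidable for nonconvex Lipschitz losses (Proposition 1).

The reason is that a nonconvex loss can oscillate in a different direction at every scale. For a convex loss, the inequality
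$$f(w)-f(w')\le\langle v,w-w'\rangle,\qquad v\in\partial f(w),\tag{3}$$
controls all scales with the same vector $v$. We can therefore sum over scales first and take the supremum over $v$ only once.

### 3.2 Proof Sketch of Theorem 1

Let $W$ be the maximizer in (2), viewed as a function of the signs. The proof has three steps. Appendix B assembles them, and Appendix E proves the lemmas.

1. We split the law of $W$ into sub-Gaussian pieces at every scale, with one entropy budget for all scales.
2. We chain along these partitions.
3. We show that the fluctuations in any fixed direction, summed over scales, have a sub-Gaussian tail.

**Sub-Gaussian pieces cost little entropy.** Let $W$ be any random point of $\mathbb B$ with finite support, and let $S$ be its covariance matrix. For $j\ge0$, put
$$\gamma_j=4^{j-1},\qquad B_j=\gamma_jI+\gamma_j^2S.$$
For a partition $\mathcal P$ of the support, $H(\mathcal P)$ is the entropy, in nats, of the cell that contains $W$. Conditioning on $\mathcal P$ means conditioning on this cell.

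**Lemma 2.** *There are successively finer partitions $\mathcal P_0,\mathcal P_1,\dots$ such that $\mathcal P_0$ has one cell, $\mathcal P_j$ consists of singletons for large $j$, and the following hold with $m_j=\mathbb E[W\mid\mathcal P_j]$.*

*(a) For all $j\ge0$, $u\in\mathbb R^d$ and $x\ge0$,*
$$\Pr\big(\langle u,W-m_j\rangle^2>x\,u^\top B_j^{-1}u\ \big|\ \mathcal P_j\big)\le6e^{-x}.$$

*(b) $\sum_{j\ge0}H(\mathcal P_{j+1})/\gamma_j\le112$.*

Each partition minimizes entropy plus quantization error. If a cell had a heavy tail, cutting off that tail would lower this objective.

**Chaining needs only one-sided differences.** Given $W$, let $W_j'$ be a fresh draw from the law of $W$ conditioned on the same cell of $\mathcal P_j$.

**Lemma 3.** *If $W$ is a function of $\sigma$, then for arbitrary functions $f_i$ and every $J\ge0$,*
$$\mathbb E\sum_i\sigma_i\,\mathbb E[f_i(W)\mid\mathcal P_J]\le15\Big(\sum_i\sum_{j<J}\gamma_j\,\mathbb E\big(f_i(W)-f_i(W_j')\big)_+^2\Big)^{1/2}.$$

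**All scales together behave like one.** By (3), the right side is controlled by the random seminorm $Q$ defined by
$$Q(u)^2=\sum_{j\ge0}\gamma_j\,\mathbb E\big[\langle u,W-W_j'\rangle^2\ \big|\ W\big].$$

**Lemma 4.** *For every fixed $u$ and every $x\ge0$, we have $\Pr(Q(u)>16x\|u\|)\le6e^{-x^2}$.*

This step needs the term $\gamma_j^2S$ in $B_j$. An eigendirection of $S$ with variance $s$ contributes little when $\gamma_js\ll1$, because its variance is small. It also contributes little when $\gamma_js\gg1$, because the partition has already resolved it finely.

**Combining the steps.** Talagrand's comparison theorem turns Lemma 4 into $\mathbb E\sup_{v\in K_i}Q(v)^2\le C\omega(K_i)^2$. Substituting this into Lemma 3 gives (2).

## 4 Faster Rates for Minimizers of Flat Losses

### 4.1 Main Result

Under a width bound alone, ERM can be as slow as uniform convergence (Theorem 3(a)). A trace bound gives a faster rate.

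**Theorem 2.** *In Setting 1, suppose that $\mathcal W$ is convex and every $f(\cdot,z)$ is $\tau$-flat. Then*
$$\mathsf{Exc}_n\le C\Big(\frac\tau n+\frac1{\sqrt n}\Big).$$

Thus $O(\tau/\epsilon+1/\epsilon^2)$ samples suffice for every ERM. When $\tau\le\sqrt n$, every ERM attains the rate $1/\sqrt n$ of stochastic gradient descent, although the uniform gap can be as large as $n^{-1/4}$.

### 4.2 Proof Sketch of Theorem 2

Following Carmon et al. (2024), we subtract from each loss its linearization at a population minimizer. The linear terms cost $O(1/\sqrt n)$. The remainders $D_i$ are nonnegative, and it suffices to bound their offset Rademacher complexity (Liang et al., 2015).

**Flat losses are nearly affine on each cell.** The next lemma extends (1) from Gaussian perturbations to the residuals $W-m_j$.

**Lemma 5.** *Let $f$ be $\tau$-flat and let $\eta>0$. Suppose that $\Pr(|\langle u,\xi\rangle|>\eta x\|u\|)\le6e^{-x^2}$ for all $u$ and all $x\ge0$. Then for every $m\in\mathbb R^d$ and $x>0$, with probability at least $1-2e^{-x^2}$,*
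$$0\le f(m+\xi)-f(m)-\langle\nabla f(m),\xi\rangle\le C(\tau\eta^2+\eta x).$$

**Each remainder matters at only one scale.** Put $\kappa=\tau+\sqrt n$. At scales $\gamma_j<n$, Lemma 5 bounds $(D_i(W)-D_i(W_j'))_+$ by $O(\kappa/\gamma_j)$, apart from a summable tail. Nonnegativity also bounds it by $D_i(W)$. For $a,b\ge0$, splitting the sum at $\gamma_j=b/a$ gives
$$\sum_{j\ge0}\gamma_j\min\{a,b/\gamma_j\}^2\le\tfrac83ab.\tag{4}$$
Lemma 3 then yields a bound of order $\kappa+(\kappa\sum_i\mathbb ED_i(W))^{1/2}$. The offset absorbs the square root and leaves $O(\kappa)$. Appendix C gives the full proof.

## 5 The Rates Are Optimal

**Theorem 3.** *For every $n$, each bound below is attained by a problem in Setting 1 with $\mathcal W=\mathbb B$ and 1-Lipschitz losses, in a suitable dimension.*

*(a) For every $\omega>0$, with gradient widths at most $\omega$: $\ \mathsf{Gap}_n\ge\mathsf{Exc}_n\ge c\min\{1,\omega/\sqrt n\}$.*

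*(b) For every $N\ge2$, with losses of $N$ scores: $\ \mathsf{Gap}_n\ge c\min\{1,\sqrt{\log N/n}\}$.*

*(c) For every $\tau\ge0$, with $\tau$-flat losses: $\ \mathsf{Gap}_n\ge c\min\{1,\sqrt{(1+\tau)/n}\}$.*

*(d) For every $\tau\ge0$, with $\tau$-flat losses: $\ \mathsf{Exc}_n\ge c\min\{1,\tau/n+1/\sqrt n\}$.*

The constructions adapt those of Feldman (2016). The next result shows that convexity is needed in Theorem 1. It also shows that small width is nearly necessary for every symmetric gradient set.

**Proposition 1.**

*(a) For infinitely many $N$, there is a problem on a subset of the unit ball of $\mathbb R^N$, with nonconvex losses that are 1-Lipschitz in $\ell_\infty$, such that $\mathsf{Gap}_n\ge c\log N/\sqrt n$ for all large $n$.*

*(b) Let $K=-K\subset\mathbb R^d$ be bounded. Suppose that $\mathsf{Gap}_n\le A/\sqrt n$ for all $n$ and all problems on $\mathbb B$ whose convex losses have gradient set $K$. Then $\omega(K)\le CA\log(2d)$.*

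## 6 Related Work and Future Work

Several ingredients of our proof have precedents.

- The objective in Lemma 2 is that of entropy-constrained vector quantization (Chou et al., 1989). Eldan (2020) studies related decompositions of a measure into concentrated pieces at small entropy cost.
- Chaining along the law of the maximizer goes back to Fernique. It appears in information-theoretic form in Asadi et al. (2018) and Liu (2025).
- Sharing one Euclidean budget among all scales parallels Talagrand's ellipsoid theorem (Talagrand, 2014).
- The one-sided use of (3) is familiar from the convex Poincaré inequality (Boucheron et al., 2013).

For maxima of affine functions, Attias and Kontorovich (2024) bound the fat-shattering dimension. That is a statement about one scale at a time, whereas (2) controls all scales together. Hessian trace conditions have also been studied in zeroth-order optimization (Peng et al., 2026), where the resource is the number of queries.

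Two questions remain. For a fixed gradient set, Theorem 1 and Proposition 1(b) differ by a factor $\log(2d)$, and we do not know the exact functional. Our results are also Euclidean, and it would be useful to find their counterparts for the $\ell_1$ ball and other geometries.

# Appendix

## A Preliminaries

We assume measurability in $z$ throughout. Write $\operatorname{rad}K=\sup_{v\in K}\|v\|$. For every $v_0\in K$,
$$\operatorname{rad}K\le\sqrt{\pi/2}\;\omega(K),\qquad \omega(K)\le\|v_0\|+2\,\mathbb E\sup_{v\in K}\langle v,g\rangle.\tag{5}$$
The first bound holds because $\mathbb E|\langle v,g\rangle|=\sqrt{2/\pi}\,\|v\|$. The second follows from $|\langle v,g\rangle|\le|\langle v_0,g\rangle|+\sup_{u,u'\in K}\langle u-u',g\rangle$.

We use two published results.

**Fact 1** (Talagrand's comparison theorem; Liaw et al., 2017, Theorem 4.1; Vershynin, 2018, Section 8.6). *Let $(Y_v)_{v\in T}$ be a process on a bounded set $T\subset\mathbb R^d$ such that $\Pr(|Y_u-Y_v|>x\|u-v\|)\le6e^{-x^2}$ for all $u,v\in T$ and $x\ge0$. Then, with probability at least $1-2e^{-x^2}$,*
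$$\sup_{u,v\in T}|Y_u-Y_v|\le C\Big(\mathbb E\sup_{v\in T}\langle v,g\rangle+x\operatorname{diam}T\Big).$$

**Fact 2** (Vershynin, 2018, Theorem 8.1.13). *For bounded $K\subset\mathbb R^d$ with Euclidean covering numbers $\mathcal N(K,\delta)$,*
$$\mathbb E\sup_{v\in K}\langle v,g\rangle\le C\log(2d)\,\sup_{\delta>0}\delta\sqrt{\log\mathcal N(K,\delta)}.$$

Suppose that $Y$ is a random seminorm with $\Pr(Y(u)>x\|u\|)\le6e^{-x^2}$ for all $u$ and $x\ge0$. Since $|Y(u)-Y(v)|\le Y(u-v)$, Fact 1 applies on $K\cup\{0\}$. Hence there is an absolute constant $C_0$ such that
$$\Pr\Big(\sup_KY>C_0\big(\omega(K)+x\operatorname{rad}K\big)\Big)\le2e^{-x^2},\qquad \mathbb E\sup_KY^2\le C\omega(K)^2.\tag{6}$$
The second bound follows by integrating the first and using (5).

The lower bounds use the following standard estimate.

**Lemma 6.** *Let $M\ge2$, and let $z_{ik}$ be independent uniform signs. Then*
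$$\mathbb E\max_{k\le M}\frac1n\sum_{i=1}^nz_{ik}\ge c\min\{1,\sqrt{\log M/n}\}.$$

## B Proof of Theorem 1

For each sign vector, fix a maximizer $W$ in (2). Then $W$ has finite support. Take the partitions of Lemma 2, and choose $J$ so that $\mathcal P_J$ consists of singletons.

Let $V_i\in K_i$ be a subgradient of $f_i$ at $W$, chosen as a function of $W$. By (3),
$$\big(f_i(W)-f_i(W_j')\big)_+^2\le\langle V_i,W-W_j'\rangle^2.$$
Multiply by $\gamma_j$, condition on $W$, and sum over $j$. This gives
$$\sum_{j<J}\gamma_j\,\mathbb E\big(f_i(W)-f_i(W_j')\big)_+^2\le\mathbb E\,Q(V_i)^2\le\mathbb E\sup_{v\in K_i}Q(v)^2\le C\omega(K_i)^2.$$
The last step is (6) for the seminorm $Q/16$, which Lemma 4 allows. Since $\mathbb E[f_i(W)\mid\mathcal P_J]=f_i(W)$, Lemma 3 gives (2).

By symmetrization, both $\mathbb E\max(F-\widehat F)$ and $\mathbb E\max(\widehat F-F)$ are at most $\frac2n\mathbb E\max_w\sum_i\sigma_if(w,z_i)$. Apply (2) conditionally on the sample, and then Jensen's inequality. ∎

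**Proof of Corollary 1.** Parts (a) and (b) follow from Lemma 1 and Example 1. For (c), write
$$\min_{r\le k}\|x-c_r\|^2=\|x\|^2-\max_{r\le k}\big(2\langle x,c_r\rangle-\|c_r\|^2\big).$$
Use the parameter $w=(c_r,\|c_r\|^2)_{r\le k}/\sqrt{2k}$, which ranges over a compact subset of a unit ball. The maximum is then a maximum of $k$ linear functions of $w$, each with gradient norm at most $\sqrt{10k}$. Its gradient width is at most $\sqrt{20k\log(2k)}$.

The term $\|x\|^2$ does not depend on $w$, so it contributes zero to the expected gap. The bound of Theorem 1 for $\widehat F-F$ completes the proof. ∎

## C Proof of Theorem 2

**Reduction to an offset process.** Let $w^\star$ minimize $F$ over $\mathcal W$, and define
$$D(w,z)=f(w,z)-f(w^\star,z)-\langle\nabla f(w^\star,z),w-w^\star\rangle\ge0.$$
Let $\overline D$ and $\widehat D$ be its population and empirical means. For an ERM $\widehat w$, put
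$$\Lambda=\langle\nabla F(w^\star),\widehat w-w^\star\rangle,\qquad\delta=2\|\nabla\widehat F(w^\star)-\nabla F(w^\star)\|.$$
Since $\mathcal W$ is convex, $\Lambda\ge0$. Since $\widehat F(\widehat w)\le\widehat F(w^\star)$, we have $\widehat D(\widehat w)+\Lambda\le\delta$. Therefore
$$F(\widehat w)-F(w^\star)=\overline D(\widehat w)+\Lambda\le\max_{\mathcal W}(\overline D-3\widehat D)+3\delta.$$
The gradients have norm at most one, so $\mathbb E\delta\le2/\sqrt n$.

Let $\widehat D'$ be the empirical mean over an independent sample. Use the identity $\widehat D'-3\widehat D=2(\widehat D'-\widehat D)-\widehat D'-\widehat D$, and swap the two samples in each coordinate at random. This gives
$$\mathbb E\max_{\mathcal W}(\overline D-3\widehat D)\le\frac2n\,\mathbb E\max_{w\in\mathcal W}\sum_i(2\sigma_i-1)D(w,z_i).$$
Fix the sample, and write $D_i=D(\cdot,z_i)$ and $\kappa=\tau+\sqrt n$. It remains to prove
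$$\mathbb E\max_{w\in\mathcal W}\sum_i(2\sigma_i-1)D_i(w)\le C\kappa.\tag{7}$$

**Fluctuations within a cell.** Let $W$ be a maximizer in (7), and take the partitions of Lemma 2. Fix $i$, and put $Y_j=|D_i(W)-D_i(m_j)|$.

Since $B_j^{-1}\preceq I/\gamma_j$, Lemma 5 applies on each cell of $\mathcal P_j$, with $\xi=W-m_j$ and $\eta=\gamma_j^{-1/2}$. The function $D_i$ has the same first-order Taylor remainder as $f(\cdot,z_i)$. Its gradient has norm at most 2, so Lemma 2(a) controls the linear term. Hence, for an absolute constant $C_1$ and all $x>0$,
$$\Pr\Big(Y_j>C_1\big(\tau/\gamma_j+x/\sqrt{\gamma_j}\big)\Big)\le8e^{-x^2}.\tag{8}$$
Put $t_j=C_1\kappa/\gamma_j$. Take $x=\sqrt{n/\gamma_j}+y$ in (8) and integrate over $y\ge0$. This gives
$$\gamma_j\,\mathbb E(Y_j-t_j)_+^2\le8C_1^2e^{-n/\gamma_j}\le8C_1^2\gamma_j/n.\tag{9}$$

**Summing over scales.** Let $J$ be the least index with $\gamma_J\ge n$, so that $\sum_{j<J}\gamma_j\le\frac43n$. The variable $Y_j'=|D_i(W_j')-D_i(m_j)|$ has the same law as $Y_j$. Since $D_i\ge0$,
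$$\big(D_i(W)-D_i(W_j')\big)_+\le\min\{D_i(W),2t_j\}+(Y_j-t_j)_++(Y_j'-t_j)_+.$$
Square this inequality and apply (4) and (9):
$$\sum_{j<J}\gamma_j\,\mathbb E\big(D_i(W)-D_i(W_j')\big)_+^2\le C\big(\kappa\,\mathbb ED_i(W)+1\big).$$
At the last scale, (8) gives
$$\mathbb E\big|D_i(W)-\mathbb E[D_i(W)\mid\mathcal P_J]\big|\le2\,\mathbb EY_J\le C\kappa/n.$$
Put $M=\sum_i\mathbb ED_i(W)$. Lemma 3 and the last two displays give
$$\mathbb E\sum_i(2\sigma_i-1)D_i(W)\le C\sqrt{\kappa M+n}+C\kappa-M.$$
Finally, $C\sqrt{\kappa M}-M\le C^2\kappa/4$ and $\sqrt n\le\kappa$. This proves (7). ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 3

Take $\psi$ from Remark 1. For $N\ge2$, $\beta=2\log N$ and uniform $z\in\{\pm1\}^N$, define
$$h(w,z)=\psi\Big(\frac1\beta\log\sum_{k=1}^Ne^{\beta z_kw_k}\Big),\qquad w\in\mathbb R^N.$$
This function is convex and nonnegative, and its gradient has $\ell_1$ norm at most one. It is therefore a loss of $N$ scores. The inner function has Hessian trace at most $\beta$, so $h$ is $(1+2\log N)$-flat. Moreover,
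$$h(0,z)=0,\qquad h(e_k,z)=b\,\mathbf 1\{z_k=1\},$$
where $b\ge\psi(1)$ depends only on $N$.

**The uniform gap.** We have $(F-\widehat F)(e_k)=-\frac b{2n}\sum_iz_{ik}$. Lemma 6 gives (b).

**A bad ERM.** Let $p,\lambda\in(0,1]$ satisfy $2pn\le\log_2N$. Let the loss be $\lambda h(\cdot,z)$ with probability $p$, and zero otherwise. By Markov's inequality, with probability at least $\frac12$ the sample contains at most $\log_2N$ nonzero losses.

On this event, with probability at least $1-1/e$, some coordinate $k$ has $z_k=-1$ in all of them. Then $e_k$ is an ERM, and its excess risk is $\lambda pb/2$. Hence
$$\mathsf{Exc}_n\ge c\lambda p.\tag{10}$$
For (a), take $p=1$, $N=4^n$ and $\lambda=\min\{1,\omega/(3\sqrt n)\}$. The gradient width is at most $\lambda\sqrt{2\log(2N)}\le\omega$.

**Flat losses.** First consider the 0-flat loss $zw$ on $[-1,1]$, where $z\in\{\pm1\}$ has mean $1/(4\sqrt n)$. By Pinsker's inequality, the sample is within total variation distance $\frac14$ of fair signs. So $\sum_iz_i\le0$ with probability at least $\frac14$. In that case $w=1$ is an ERM, and therefore $\mathsf{Gap}_n\ge\mathsf{Exc}_n\ge1/(8\sqrt n)$. This proves (c) and (d) for $\tau<3$.

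For $\tau\ge3$, take $N=\lfloor e^{(\tau-1)/2}\rfloor$. Then $h$ is $\tau$-flat and $\log N\ge c\tau$, so (b) gives (c). Taking $\lambda=1$ and $p=\min\{1,\log_2N/(2n)\}$ in (10) gives $\mathsf{Exc}_n\ge c\min\{1,\tau/n\}$. The worse of this problem and the linear one proves (d). ∎

### D.2 Proof of Proposition 1

**(a)** Fix $J\ge1$, and arrange the coordinates in levels $j=1,\dots,J$. Level $j$ has $4^j$ groups of $2^J$ coordinates, so $\log N=\Theta(J)$. A *pattern* at level $j$ selects one coordinate from each of its groups. There are $2^{J4^j}$ such patterns.

A point $w\in\mathcal W$ chooses a pattern $\pi_j(w)$ at each level. Its selected coordinates at level $j$ equal $2^{-j}/\sqrt J$, and its other coordinates are zero. Thus $\|w\|=1$. Let $z$ assign an independent sign to every pattern, and put
$$f(w,z)=\frac1{4\sqrt J}\sum_{j=1}^J2^{-j}z_{\pi_j(w)}.$$
If $w$ and $w'$ first differ at level $j$, then $|f(w,z)-f(w',z)|\le2^{-j}/\sqrt J=\|w-w'\|_\infty$. So $f(\cdot,z)$ extends to a function on $\mathbb R^N$ that is 1-Lipschitz in $\ell_\infty$.

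The levels can be maximized separately. For $n\ge J4^J$, Lemma 6 gives
$$\mathsf{Gap}_n\ge c\sum_{j=1}^J\frac{2^{-j}}{\sqrt J}\sqrt{\frac{J4^j}n}=\frac{cJ}{\sqrt n}.$$

**(b)** Let $v_1,\dots,v_M\in K$, with $M\ge2$, be $\delta$-separated and lie within distance $2\delta$ of a point $v_0$. Put
$$w_k=\frac{v_k-v_0}{2\delta}\in\mathbb B,\qquad\ell_k(w)=\langle v_k,w\rangle-\delta\|w_k\|^2.$$
Then $\ell_k(w_k)-\ell_l(w_k)=\delta\|w_k-w_l\|^2\ge\delta/4$ for $l\ne k$.

For uniform $z\in\{\pm1\}^M$, consider the loss $f(w,z)=\max_k(\ell_k(w)+z_k\delta/8)$. It has gradient set $K$, and $f(w_k,z)=\ell_k(w_k)+z_k\delta/8$. Lemma 6 with $n\ge\log M$ gives $\log M\le CA^2/\delta^2$.

A maximal separated set is a cover, so $\log\mathcal N(K,\delta)\le\log\mathcal N(K,2\delta)+CA^2/\delta^2$. Iterating gives $\log\mathcal N(K,\delta)\le CA^2/\delta^2$. Fact 2 and the symmetry of $K$ complete the proof. ∎

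## E Proofs of the Lemmas

### E.1 Proof of Lemma 1

The Hessian is positive semidefinite with bounded trace, so it is bounded. Gaussian integration by parts gives
$$\frac{d}{d\rho}\mathbb Ef(m+\rho g)=\rho\,\mathbb E\operatorname{tr}\nabla^2f(m+\rho g)\le\tau\rho.$$
Integrating proves (1).

Let $K=\{\nabla f(w):w\in\mathbb B\}$. For $w\in\mathbb B$ and any $u$, convexity and the Lipschitz bound give
$$\langle\nabla f(w),u\rangle\le f(u)-f(w)+\langle\nabla f(w),w\rangle\le f(u)-f(0)+2.$$
Set $u=\rho g$ and use (1). We obtain $\mathbb E\sup_{v\in K}\langle v,g\rangle\le\inf_{\rho>0}(\tau\rho/2+2/\rho)=2\sqrt\tau$. Now apply (5). ∎

### E.2 Proof of Lemma 2

Write $\|y\|_B^2=y^\top By$. Let $\mathcal P_0$ have one cell. For $j\ge1$, let $\mathcal P_j$ minimize
$$\Phi_j(\mathcal P)=H(\mathcal P)+\mathbb E\big\|W-\mathbb E[W\mid\mathcal P]\big\|_{B_j}^2$$
over the finitely many refinements of $\mathcal P_{j-1}$, including $\mathcal P_{j-1}$ itself.

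**Part (a).** We may assume $u^\top B_j^{-1}u=1$. Consider $j=0$. Since $\operatorname{tr}S\le1$, we have $B_0\preceq\frac5{16}I$. Also $\|W-m_0\|\le2$, so $\langle u,W-m_0\rangle^2\le\frac54<\log6$. The claim follows.

For $j\ge1$, fix a cell $A\in\mathcal P_j$ with conditional mean $m_A$. Let
$$E=\{w\in A:\langle u,w-m_A\rangle>\sqrt x\},\qquad p=\Pr(W\in E\mid W\in A).$$
We have $p<1$, because $m_A$ is the mean. Suppose that $p>0$, and let $m_E$ be the conditional mean on $E$.

Split $A$ into $E$ and $A\setminus E$. The entropy rises by at most $\Pr(W\in A)\,p\log(e/p)$. The second term of $\Phi_j$ falls by at least $\Pr(W\in A)\,p\,\|m_E-m_A\|_{B_j}^2$. By Cauchy–Schwarz and minimality,
$$x\le\langle u,m_E-m_A\rangle^2\le\|m_E-m_A\|_{B_j}^2\le\log(e/p).$$
Hence $p\le e^{1-x}$. The same bound holds for $-u$, and $2e<6$. This proves (a).

**Two consequences.** Let $\Sigma_j=\operatorname{Cov}(W\mid\mathcal P_j)$. For $u\ne0$, put $Z=\langle u,W-m_j\rangle^2/(u^\top B_j^{-1}u)$. By (a), conditionally on $\mathcal P_j$, the variable $Z$ is stochastically dominated by $\log6$ plus a standard exponential variable. Therefore
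$$\Sigma_j\preceq3B_j^{-1},\qquad\mathbb E[e^{Z/2}\mid\mathcal P_j]\le2\sqrt6<5.\tag{11}$$
In particular, $\Sigma_j\preceq3I/\gamma_j$. The support has finitely many subsets, and each subset with two or more points has nonzero conditional covariance. So $\mathcal P_j$ consists of singletons for large $j$.

**Part (b).** Put $\Delta_j=m_{j+1}-m_j$ and $h_j=H(\mathcal P_{j+1})-H(\mathcal P_j)$. The inequality $\Phi_{j+1}(\mathcal P_{j+1})\le\Phi_{j+1}(\mathcal P_j)$ and the orthogonality of martingale increments give $h_j\le\mathbb E\|\Delta_j\|_{B_{j+1}}^2$. In an eigenbasis of $S$, with eigenvalues $s_k$, this reads
$$\frac{h_j}{\gamma_j}\le\sum_k(4+16\gamma_js_k)\,\mathbb E\Delta_{jk}^2.$$
We have $\sum_j\mathbb E\Delta_{jk}^2=s_k$. If $s_k>0$, then (11) also gives $\mathbb E\Delta_{jk}^2\le\mathbb E(\Sigma_j)_{kk}\le3/(\gamma_j^2s_k)$. Summing two geometric series,
$$\sum_j\gamma_j\,\mathbb E\Delta_{jk}^2\le\sum_j\min\Big\{\gamma_js_k,\frac3{\gamma_js_k}\Big\}\le\frac83\sqrt3<5.$$
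Thus $\sum_jh_j/\gamma_j\le84\operatorname{tr}S\le84$. Since $H(\mathcal P_{j+1})=h_0+\dots+h_j$,
$$\sum_j\frac{H(\mathcal P_{j+1})}{\gamma_j}=\frac43\sum_j\frac{h_j}{\gamma_j}\le112.\qquad∎$$

### E.3 Proof of Lemma 3

Let $E$ be an event of positive probability, and let $a=\mathbb E[\sigma\mid E]$. Jensen's inequality gives
$$\Pr(E)\,e^{\|a\|^2}\le\mathbb Ee^{\langle a,\sigma\rangle}\le e^{\|a\|^2/2}.$$
So $\|a\|^2\le2\log(1/\Pr(E))$. Averaging over cells gives $\mathbb E\|\mathbb E[\sigma\mid\mathcal P_j]\|^2\le2H(\mathcal P_j)$.

Let $X=(f_i(W))_{i\le n}$ and $X_j=\mathbb E[X\mid\mathcal P_j]$. The vector $X_0$ is deterministic, so $\mathbb E\langle\sigma,X_0\rangle=0$. By Cauchy–Schwarz,
$$\begin{aligned}\mathbb E\langle\sigma,X_J\rangle&=\sum_{j<J}\mathbb E\big\langle\mathbb E[\sigma\mid\mathcal P_{j+1}],\,X_{j+1}-X_j\big\rangle\\&\le\Big(\sum_{j<J}\frac{2H(\mathcal P_{j+1})}{\gamma_j}\Big)^{1/2}\Big(\sum_{j<J}\gamma_j\,\mathbb E\|X_{j+1}-X_j\|^2\Big)^{1/2}.\end{aligned}$$
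By Lemma 2(b), the first factor is at most $\sqrt{224}<15$. Given $\mathcal P_j$, the points $W$ and $W_j'$ are i.i.d. Hence
$$\mathbb E\|X_{j+1}-X_j\|^2\le\mathbb E\|X-X_j\|^2=\sum_i\mathbb E\big(f_i(W)-f_i(W_j')\big)_+^2.\qquad∎$$

### E.4 Proof of Lemma 4

We keep the notation of Appendix E.2. The claim is trivial for $x<1$, so let $\|u\|=1$ and $L=x^2\ge1$. By definition,
$$Q(u)^2=\sum_j\gamma_j\big(\langle u,W-m_j\rangle^2+u^\top\Sigma_ju\big).$$
We have $\sqrt{\gamma_j}\,\langle u,W-m_j\rangle=\sum_{r\ge0}2^{-r}\sqrt{\gamma_{j+r}}\,\langle u,\Delta_{j+r}\rangle$. The triangle inequality in $\ell_2$ therefore gives
$$Q(u)^2\le4\sum_j\gamma_jq_j(u),\qquad\text{where }q_j(u)=\langle u,\Delta_j\rangle^2+u^\top\Sigma_ju.$$

Work in the eigenbasis of $S$. Write $u=a_j+b_j$, where $a_j$ keeps the coordinates with $\gamma_js_k>e^{-L}$ and $b_j$ keeps the rest. These vectors are deterministic, and
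$$Q(u)^2\le8\sum_j\gamma_jq_j(a_j)+8\sum_j\gamma_jq_j(b_j).\tag{12}$$

**Directions of small variance.** Since $\mathbb E\Delta_j\Delta_j^\top\preceq\mathbb E\Sigma_j\preceq S$,
$$\mathbb E\sum_j\gamma_jq_j(b_j)\le2\sum_ku_k^2\sum_{j:\,\gamma_js_k\le e^{-L}}\gamma_js_k\le\frac83e^{-L}.$$
By Markov's inequality, $\sum_j\gamma_jq_j(b_j)\le3$ with probability at least $1-e^{-L}$.

**The remaining directions.** Put
$$p_j=\gamma_j\,a_j^\top B_j^{-1}a_j=\sum_{k:\,\gamma_js_k>e^{-L}}\frac{u_k^2}{1+\gamma_js_k}\le1.$$
For each $k$, at most $L+1$ indices $j$ satisfy $e^{-L}<\gamma_js_k\le1$. The indices with $\gamma_js_k>1$ contribute at most $\frac43u_k^2$ in total. Hence $\sum_jp_j\le L+\frac73\le4L$, and (11) gives
$$\sum_j\gamma_j\,a_j^\top\Sigma_ja_j\le12L.$$

Next, note that $\Delta_j=\mathbb E[W-m_j\mid\mathcal P_{j+1}]$. Two applications of Jensen's inequality, together with (11) and $p_j\le1$, give
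$$\mathbb E\big[e^{\gamma_j\langle a_j,\Delta_j\rangle^2/2}\ \big|\ \mathcal P_j\big]\le\mathbb E\big[e^{\gamma_j\langle a_j,W-m_j\rangle^2/2}\ \big|\ \mathcal P_j\big]\le5^{p_j}.$$
Each $\Delta_j$ is determined by the cell of $\mathcal P_{j+1}$. Conditioning successively gives
$$\mathbb E\exp\Big(\frac12\sum_j\gamma_j\langle a_j,\Delta_j\rangle^2\Big)\le5^{4L}\le e^{7L}.$$
So $\sum_j\gamma_j\langle a_j,\Delta_j\rangle^2\le16L$ with probability at least $1-e^{-L}$.

Substitute the three bounds into (12). With probability at least $1-2e^{-L}$,
$$Q(u)^2\le8(16L+12L+3)\le256L.\qquad∎$$
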